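# Energy-Error Tuning of Unadjusted Hamiltonian Monte Carlo Is Not Dimension-Free on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted Hamiltonian Monte Carlo (HMC) and underdamped Langevin Monte Carlo (LMC) can be tuned by fixing the energy error variance per dimension (EEVPD). On Gaussian targets, away from the stability limit, a tolerance $v$ keeps the covariance bias at $O(v^{1/3})$ in every dimension $d$. We study how much of this guarantee survives on log-concave targets with bounded Hessian and bounded Poincaré constant. We construct such a target whose potential is exactly quadratic where the sampler typically goes, and whose mass lies elsewhere. For HMC and LMC with step size and decoherence length below a constant, it has covariance bias of order at least $v^{4/3}d^{3/2}/\log d$ once $v^{2/3}d\gg\log d$. Halving the step size does not reveal the error. For one-step HMC with step size below a constant, we prove a matching upper bound: up to logarithms, the worst-case bias is of order $v^{1/3}+v^{4/3}d^{3/2}$. For this sampler, a tolerance of order $d^{-9/8}$ is therefore sufficient for a fixed accuracy and, up to logarithms, necessary.

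## 1. Introduction

Gradient-based samplers explore a density $p\propto e^{-\mathcal L}$ on $\mathbb R^d$ by integrating Hamiltonian dynamics with a step size $\epsilon$. Without the Metropolis test they converge to a different law $\tilde p$, and $\epsilon$ must be chosen to keep the difference acceptable.

Robnik, Cohn-Gordon and Seljak (2026) choose it by setting the EEVPD to a tolerance $v$. They relate $v$ to the covariance error $b_{\rm cov}$ and the Wasserstein distance $\mathcal W_2$ for Gaussians, and observe similar behavior of $b_{\rm cov}$ on non-Gaussian benchmarks. The rule is attractive because $v$ does not depend on $d$. The natural next step would be a theorem for well-scaled log-concave targets, perhaps with a worse constant. We show that no such theorem holds, and identify its replacement for one-step HMC.

**Illustrative example.** Write $x=(y,z)$, and let $q$ be a Gaussian with one wide coordinate $y$ and $d-1$ standard coordinates $z$. The integrator inflates the variance of $z$ by a relative amount of about $\epsilon^2/4$. This is harmless for each coordinate, but it moves $|z|$ outwards by order $\epsilon^2\sqrt d$ standard deviations. The sampler therefore almost never visits the shell that carries $q$.

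We modify the potential near that shell, keeping it convex and its Hessian bounded, so that $y$ is confined to a range of order one. The sampler does not see the modification. It lets $y$ spread over a range of order $\epsilon^4d/\sqrt{\log d}$. This single coordinate dominates the error even after averaging over all $d$ coordinates.

**Our contributions.** We work with log-concave targets that have bounded Hessian and bounded Poincaré constant.

- Section 4 makes the example rigorous. Started from the Gaussian chain's stationary law, HMC and LMC with any decoherence length $L$ cannot tell the target from $q$ for a long time. For $\epsilon,L\le1/8$, we also bound their stationary bias from below.
- Section 5 shows that, for one-step HMC with $\epsilon$ below a constant, this example and the standard Gaussian give the worst case up to logarithms, both in $b_{\rm cov}$ and in $\mathcal W_2$.
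- Section 6 draws the consequences for tuning and diagnostics.

## 2. Related Work

The tuning rule, its Gaussian analysis and the step-halving diagnostic are from Robnik et al. (2026). The rule is also used by Robnik and Seljak (2026). For smooth product targets, the scaling $\mathrm{EEVPD}\asymp\epsilon^6$ goes back to Roberts and Rosenthal (1998).

Durmus and Eberle (2024) bound the bias of unadjusted samplers in high dimensions. Y. Chen et al. (2024, 2026) prove nearly dimension-free bounds for marginals under weak or sparse interactions. Their first paper also shows that the bias of a single coordinate can grow with $d$. Our example makes the *dimension-averaged* errors grow, while the energy error keeps its Gaussian size.

One-step HMC is the unadjusted Langevin algorithm. If $mI\preceq\nabla^2\mathcal L\preceq MI$, Pedrotti and Whalley (2026) prove $\mathcal W_2(p,\tilde p)^2\le36K/m$, where $K=\epsilon^4M^2d/4$. Theorem 5.1 replaces $1/m$ by $C_P(1+K)$, up to a constant, where $C_P\le1/m$ is the Poincaré constant. Our example shows that the factor $1+K$ is needed, up to a logarithm.

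Several ingredients have precedents. F. Chen et al. (2026) couple many coordinates to a weakly confined one in a lower bound for Heun's method. Brown (2026) couples chains for two targets to defeat convergence diagnostics for independence samplers. Our entropy estimate refines the splitting argument of Durmus, Majewski and Miasojedow (2019). The passage from entropy to $\mathcal W_2$ is inspired by the self-improvement of concentration under convexity (Milman, 2009; Gozlan et al., 2011), and uses a discrete form of the Föllmer process (Lehec, 2013).

## 3. Samplers, Targets and Measures of Bias

**Samplers.** The velocity Verlet map $\Phi_\epsilon(x,u)=(x',u')$ is
$$x'=x+\epsilon u-\tfrac{\epsilon^2}{2}\nabla\mathcal L(x),\qquad u'=u-\tfrac\epsilon2\big(\nabla\mathcal L(x)+\nabla\mathcal L(x')\big).$$
HMC draws $u\sim\mathcal N(0,I)$ and takes $n$ steps, so that $L=n\epsilon$. LMC replaces $u$ by $\eta u+\sqrt{1-\eta^2}\,\xi$ between consecutive steps, where $\eta=e^{-\epsilon/L}$ and $\xi\sim\mathcal N(0,I)$. One-step HMC has $n=1$. We write $\tilde p$ for the stationary law of the position.

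**Energy error and bias.** Let $\Delta_H(x,u)$ be the change of $\mathcal L(x)+|u|^2/2$ under $\Phi_\epsilon$. Let $\Sigma$ and $\tilde\Sigma$ be the covariances of $p$ and $\tilde p$. Following Robnik et al. (2026),
$$\mathrm{EEVPD}=\frac1d\operatorname{Var}_{x\sim\tilde p,\;u\sim\mathcal N(0,I)}[\Delta_H],\qquad b_{\rm cov}^2=\frac1d\operatorname{Tr}\big[(I-\Sigma^{-1}\tilde\Sigma)^2\big].$$

**Targets.** The Poincaré constant $C_P$ is the least constant with $\operatorname{Var}_pf\le C_P\,\mathbb E_p|\nabla f|^2$ for all $f$. Let $\mathcal P_d(\Lambda)$ consist of the targets with $\mathcal L\in C^2$ such that
$$mI\preceq\nabla^2\mathcal L\preceq\Lambda I\ \text{ for some }m>0,\qquad C_P\le\Lambda .$$
None of our bounds depends on $m$. These targets satisfy $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$, so they are already preconditioned up to a constant.

**The Gaussian benchmark.** Let $q$ be a centered Gaussian with covariance eigenvalues $\sigma_i^2$. Let $\tilde q$ have the same eigenvectors and the eigenvalues $\tilde\sigma_i^2$ below. Every stable Verlet step and every refreshment preserves $\tilde q\otimes\mathcal N(0,I)$. Under this law $\Delta_H$ has mean zero, and (Robnik et al., 2026, Section 4)
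$$\tilde\sigma_i^2=\frac{\sigma_i^2}{1-\epsilon^2/4\sigma_i^2},\qquad \mathrm{EEVPD}=\frac1d\sum_i\frac{(\epsilon/\sigma_i)^6}{16(1-\epsilon^2/4\sigma_i^2)}.\tag{1}$$
For Gaussians in $\mathcal P_d(\Lambda)$ and small $\epsilon$, an EEVPD of $v$ thus gives $b_{\rm cov}\asymp v^{1/3}$ and $\mathcal W_2^2/d\asymp v^{2/3}$.

We stay well inside the stability range. This matters even for Gaussians: by (1), one mode with $\epsilon/\sigma_i$ close to $2$ and $d-1$ very wide modes give $b_{\rm cov}\approx v\sqrt d/4$.

## 4. A Target That Passes for a Gaussian

Fix a step size $\epsilon_0\le1$ and a parameter $A$. Put
$$k=d-1,\qquad\rho=\epsilon_0^2\sqrt k/60,\qquad\sigma^2=\rho^4/(4A).$$
Choose a smooth convex $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $(-\infty,0]$, $\psi''\le1$, and $\psi'=\rho/8$ on $[\rho/4,\infty)$. For $(y,z)\in\mathbb R\times\mathbb R^k$, define
$$r(z)=\sqrt{k+|z|^2}-\sqrt{2k},\qquad\varphi(y,z)=\rho+\frac{\sqrt{1+y^2}}{\rho}-r(z),$$
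$$\mathcal L_0=\frac{y^2}{2\sigma^2}+\frac{|z|^2}{2},\qquad\mathcal L=\mathcal L_0+\psi(\varphi).\tag{2}$$
Let $q\propto e^{-\mathcal L_0}$ and $p\propto e^{-\mathcal L}$. The two potentials and their gradients agree outside $B=\{\varphi>0\}$.

**Theorem 4.1.** *There are absolute constants $c,C,\Lambda_0>0$ with the following property. Let $d\ge C$, $\epsilon_0\le1$ and $C\log d\le A\le c\,\epsilon_0^4d$. Then $p\in\mathcal P_d(\Lambda_0)$. For HMC and LMC with any step size $\epsilon\in[\epsilon_0,1]$:*

*(i) Let $L$ be arbitrary. Run the chains for $p$ and $q$ from the same draw of $\tilde q\otimes\mathcal N(0,I)$, with the same noise. With probability at least $1-3(N+1)e^{-A}$, their states, gradients and energy errors are identical for $N$ Verlet steps.*

*(ii) If $\epsilon,L\le1/8$, the chain for $p$ has a unique stationary law, and $\mathcal W_2(\tilde p,\tilde q)\le d^{-10}$. Moreover,*
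$$\frac{\epsilon^6}{20}\le\mathrm{EEVPD}\le\frac{\mathbb E\Delta_H^2}{d}\le\frac{\epsilon^6}{10},$$
*while*
$$b_{\rm cov}\ge c\,\frac{\epsilon_0^8d^{3/2}}{A},\qquad\frac{\mathcal W_2(p,\tilde p)^2}{d}\ge c\,\frac{\epsilon_0^8d}{A}.$$

Taking $A=C\log d$ gives the largest bias. Taking $A=c\epsilon_0^4d$ at fixed $\epsilon_0$ still gives $b_{\rm cov}\gtrsim\sqrt d$, and the two runs then agree for exponentially many steps. Proofs are collected in Appendix A.

## 5. Matching Upper Bounds for One-Step HMC

We first bound the bias in terms of the step size.

**Theorem 5.1.** *Let $\mathcal L\in C^2$ satisfy $mI\preceq\nabla^2\mathcal L\preceq MI$ for some $m>0$. For one-step HMC with $\epsilon^2M\le1/10$, put $K=\epsilon^4M^2d/4$. Then, for an absolute constant $C$,*
$$\mathcal W_2(p,\tilde p)\le C\sqrt{C_P}\,\big(\sqrt K+K\big),\qquad b_{\rm cov}\le CMC_P\,\frac{\sqrt K+K^2}{\sqrt d}.$$

We also need to know that a small EEVPD forces a small step. A Taylor expansion does not give this. We have no bound on third derivatives, and the variance is taken under $\tilde p$, which may be nearly singular to $p$.

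**Proposition 5.2.** *For every $\Lambda\ge1$ there are $\epsilon_*\in(0,1/8]$ and $c>0$, depending only on $\Lambda$, such that one-step HMC satisfies $\mathrm{EEVPD}\ge c\,\epsilon^6$ for all $d$, all $p\in\mathcal P_d(\Lambda)$ and all $\epsilon\le\epsilon_*$.*

For one-step HMC, let $b_*(v,d)$ and $w_*(v,d)$ be the suprema of $b_{\rm cov}$ and of $\mathcal W_2(p,\tilde p)^2/d$ over all $p\in\mathcal P_d(\Lambda)$ and $\epsilon\le\epsilon_*$ with $\mathrm{EEVPD}\le v$. They are the best guarantees that the tolerance $v$ can give on this class. Our main result determines them.

**Theorem 5.3.** *Fix $\Lambda\ge\Lambda_0$. For $d\ge2$ and $0<v\le\epsilon_*^6$,*
$$c\Big(v^{1/3}+\frac{v^{4/3}d^{3/2}}{(\log d)^{3/2}}\Big)\le b_*(v,d)\le C\big(v^{1/3}+v^{4/3}d^{3/2}\big),$$
$$c\Big(v^{2/3}+\frac{v^{4/3}d}{\log d}\Big)\le w_*(v,d)\le C\big(v^{2/3}+v^{4/3}d\big),$$
*where $c,C>0$ depend only on $\Lambda$.*

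## 6. Consequences for Tuning

**Target EEVPD.** For one-step HMC on $\mathcal P_d(\Lambda)$, Theorem 5.3 gives the following thresholds. Each is sufficient, and necessary up to logarithms.

| Guarantee | Tolerance $v$ | Step size $\epsilon$ |
|---|---|---|
| Gaussian rates, up to a constant | $d^{-3/2}$ | $d^{-1/4}$ |
| $b_{\rm cov}$ below a fixed level | $d^{-9/8}$ | $d^{-3/16}$ |
| $\mathcal W_2^2/d$ below a fixed level | $d^{-3/4}$ | $d^{-1/8}$ |

**Step halving.** The target in Theorem 4.1 is the same for all $\epsilon\ge\epsilon_0$. In the setting of part (i), runs at $2\epsilon_0$ and $\epsilon_0$ both reproduce runs for $q$ with high probability. By (1), the variances of those Gaussian chains agree to relative order $\epsilon_0^2$. Comparing the runs therefore suggests a small bias. More generally, any diagnostic computed from these runs gives the same answer for $p$ as for $q$.

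**The Metropolis test.** Take one-step HMC with $\epsilon=\epsilon_0=d^{-0.18}$ and $A=C\log d$. Then $\mathbb E\Delta_H^2\le d^{-0.08}$, so a Metropolis test would accept a stationary step with probability tending to one. Nevertheless $b_{\rm cov}\gtrsim d^{0.06}/\log d\to\infty$.

## 7. Limitations

The upper bounds cover one-step HMC only, and a logarithmic gap remains. The stationary lower bound needs $\epsilon,L\le1/8$. For longer $L$ we prove only the finite-time statement of Theorem 4.1(i). A chain started elsewhere may cross $B$ during burn-in. We do not treat microcanonical dynamics, other integrators or adaptive preconditioning.

The example has a well-conditioned covariance, but its Hessian condition number grows with $d$. For one-step HMC this is unavoidable, by the bound of Pedrotti and Whalley (2026). Our constants are large, and the results do not contradict the experiments of Robnik et al. (2026).

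## 8. Conclusions

The energy error reports on the region that the sampler visits. Once $\epsilon\gg d^{-1/4}$, that region can miss the mass of the target, and convexity does not prevent the target from having a different shape there. A dimension-free justification of EEVPD tuning must therefore use more than log-concavity, a bounded Hessian and a Poincaré inequality. Weak or sparse interactions are natural candidates.

## A. Proofs

### A.1. Cited inequalities

All measures below have finite second moments. We write $\operatorname{Ent}\nu=\int\nu\log\nu$.

**(T1)** If $p$ is log-concave, then $C_P\le C\sup\{\operatorname{Var}_pf: f\text{ is 1-Lipschitz}\}$ for an absolute $C$ (Milman, 2009).

**(T2)** If $\mathcal L$ is convex with Lipschitz gradient, there is a coupling $X\sim\nu$, $Y\sim p$ with $\mathbb E[\mathcal L(X)-\mathcal L(Y)-\nabla\mathcal L(Y)\cdot(X-Y)]\le\mathrm{KL}(\nu\|p)$ (Cordero-Erausquin, 2017).

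**(T3)** The heat flow $\nu_s=\nu_0*\mathcal N(0,2sI)$ satisfies $\mathcal W_2(\nu_h,p)^2-\mathcal W_2(\nu_0,p)^2\le2\int_0^h(\operatorname{Ent}p-\operatorname{Ent}\nu_s)\,ds$ (Ambrosio et al., 2008, Chapter 11).

**(T4)** We have $\mathcal W_1(\nu,p)\le\sqrt{C_P}\,(\mathrm{KL}(\nu\|p)+\log3)$ and $\mathcal W_2(\nu,p)^2\le4C_P\,\chi^2(\nu\|p)$. The first is dual to the bound $\mathbb E_pe^{(f-\mathbb E_pf)/\sqrt{C_P}}\le3$ for 1-Lipschitz $f$ (Bobkov and Ledoux, 1997). The second follows from $\mathcal W_2(\nu,p)\le2\|\nu-p\|_{\dot H^{-1}(p)}$ (Peyre, 2018).

**(T5)** If $\gamma$ is Gaussian with covariance $2hI$, then $\mathcal W_2(\nu,\gamma)^2\le4h\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).

Finally, a function $f$ with $0\preceq\nabla^2f\preceq MI$ satisfies
$$f(b)-f(a)-\nabla f(a)\cdot(b-a)\ge\frac{|\nabla f(b)-\nabla f(a)|^2}{2M}.\tag{3}$$
Adding (3) to its mirror image gives co-coercivity: $(\nabla f(b)-\nabla f(a))\cdot(b-a)\ge|\nabla f(b)-\nabla f(a)|^2/M$.

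### A.2. Theorem 4.1: the example

Take $c$ small enough that $4A\le\rho^2$. Then $4A\le\rho^2\le\sigma^2\le d^2$. By increasing $C$, we may assume that $\rho$ and $\sigma$ exceed any fixed constant. In particular $\epsilon_0\ge d^{-1/4}$.

**Step 1: Hessian.** We have $|\nabla r|\le1$, $0\preceq\nabla^2r\preceq I/\sqrt k$, $|\nabla\varphi|^2\le2$ and $0\le\psi'\le\rho/8$. In
$$\nabla^2\mathcal L=\nabla^2\mathcal L_0+\psi''\,\nabla\varphi\nabla\varphi^T+\psi'\,\nabla^2\varphi,$$
the last term is block diagonal. Its $y$ entry lies in $[0,1/8]$, and its $z$ block lies between $-I/480$ and $0$. Hence $\sigma^{-2}I\preceq\nabla^2\mathcal L\preceq4I$.

**Step 2: Poincaré constant.** The measure $p_1\propto e^{-\mathcal L_0-\rho\varphi/8}$ is a product. Its $z$ factor is $\frac12$-strongly log-concave. Its $y$ factor, proportional to $\exp(-y^2/2\sigma^2-\sqrt{1+y^2}/8)$, is log-concave with variance bounded uniformly in $\sigma\ge1$. By the Bakry–Émery criterion, (T1) and tensorization, $C_P(p_1)$ is at most an absolute constant.

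For standard Gaussian $z$, the Gaussian Poincaré inequality gives $-1\le\mathbb Er\le0$. Jensen's inequality and Gaussian concentration then give
$$p_1(r>3\rho/4)\le\frac{e^{-3\rho^2/32}\,\mathbb Ee^{\rho r/4}}{\mathbb Ee^{\rho r/8}}\le e^{\rho/8-\rho^2/16}\le\frac12.$$
The function $\psi(t)-\rho t/8$ is minimal on $t\ge\rho/4$. Thus $p\propto\omega p_1$, where $0\le\omega\le1$ and $\omega=1$ on $\{r\le3\rho/4\}$. It follows that $p\le2p_1$. Every 1-Lipschitz $f$ therefore has $\operatorname{Var}_pf\le2C_P(p_1)$. By (T1), $p\in\mathcal P_d(\Lambda_0)$ for an absolute $\Lambda_0\ge4$.

**Step 3: the Gaussian chain avoids $B$.** Under $\tilde q$, the variance of $y$ lies in $[\sigma^2,2\sigma^2]$, and $z\sim\mathcal N(0,\tau^2I)$ with $1+\epsilon_0^2/4\le\tau^2\le4/3$. Since $\operatorname{Var}r\le\tau^2$,
$$\mathbb E_{\tilde q}\,r\ge\sqrt{k(1+\tau^2)}-\tau-\sqrt{2k}\ge\epsilon_0^2\sqrt k/12-2\ge4\rho.$$
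Gaussian concentration gives $\tilde q(r<3\rho)\le e^{-\rho^2/4}\le e^{-A}$ and $\tilde q(|y|>\rho^2)\le2e^{-A}$. Outside these two events, $\varphi\le1/\rho-\rho<0$. Hence
$$\tilde q(B)\le3e^{-A}.\tag{4}$$
Every position of the stationary Gaussian chain has law $\tilde q$. A union bound proves (i).

**Step 4: contraction.** Now let $\epsilon,L\le1/8$, and put $m=\sigma^{-2}$. Run two copies of the chain for $p$ with the same noise. A position difference $\delta$ and the corresponding gradient difference $g$ satisfy $g\cdot\delta\ge\max(m|\delta|^2,|g|^2/4)$.

*HMC.* Along a trajectory, $\delta_j=\delta_0-\sum_{i<j}a_{ji}g_i$, where $a_{j0}=\epsilon^2j/2$ and $a_{ji}=\epsilon^2(j-i)$ for $i\ge1$. Note that $\sum_ia_{ni}=L^2/2$. Put $S=\sum_ia_{ni}|g_i|$ and $T=\sum_ia_{ni}\,g_i\cdot\delta_i$. Then $|\delta_j-\delta_0|\le S$, and Cauchy–Schwarz gives $S^2\le2L^2T\le T/3$. Therefore
$$|\delta_n|^2\le|\delta_0|^2-2T+3S^2\le|\delta_0|^2-T\le(1-\epsilon^2m/2)|\delta_0|^2.$$

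*LMC.* The positions satisfy
$$x_{j+1}-x_j=\eta(x_j-x_{j-1})-\tfrac{1+\eta}{2}\epsilon^2\nabla\mathcal L(x_j)+\epsilon\sqrt{1-\eta^2}\,\xi_j.$$
Use the state $(s_j,e_j)$, with $e_j=\eta(x_j-x_{j-1})/(1-\eta)$ and $s_j=x_j+e_j$. Differences of states evolve by
$$s'=s-ag,\qquad e'=\eta(e-ag),\qquad\text{where }\ a=\frac{(1+\eta)\epsilon^2}{2(1-\eta)},\quad\delta=s-e.$$
Since $1-\eta\ge1-e^{-8\epsilon}\ge5\epsilon$, we have $12a\le1-\eta$. Convexity and Young's inequality give
$$|e'|^2\le\eta|e|^2+\frac{\eta^2a^2|g|^2}{1-\eta},\qquad 2a|g||e|\le\frac{1-\eta}2|e|^2+\frac{2a^2|g|^2}{1-\eta}.$$
So $|s|^2+|e|^2$ decreases by at least
$$2a\,g\cdot\delta-\frac{3a^2|g|^2}{1-\eta}+\frac{1-\eta}2|e|^2\ \ge\ am|\delta|^2+\frac{1-\eta}2|e|^2\ \ge\ \frac{am}2\big(|s|^2+|e|^2\big).$$

For both samplers, a transition thus contracts distances by a factor $1-\lambda$, with $\lambda=\epsilon^2m/8\ge d^{-3}$. Hence there is a unique stationary law, and all its moments are finite.

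**Step 5: the stationary laws are close.** Apply the transitions for $p$ and $q$ to the same state, with the same noise. Since $|\nabla\mathcal L-\nabla\mathcal L_0|\le\rho/4$, the recursions above show that the results differ by at most $\rho$. If the state is stationary for $q$, they differ with probability at most $3de^{-A}$. This follows from (4), because a transition uses at most $d$ positions.

Run the two stationary chains with common noise. Step 4 and Minkowski's inequality give
$$\mathcal W_4(\tilde p,\tilde q)\le\sqrt2\,\lambda^{-1}\rho\,(3de^{-A})^{1/4}\le d^{-10},$$
once $A\ge C\log d$.

**Step 6: energy error.** Couple $Z\sim\tilde p\otimes\mathcal N(0,I)$ and $Z_0\sim\tilde q\otimes\mathcal N(0,I)$ so that $\|Z-Z_0\|_{L^4}\le d^{-10}$. Note that $\|Z_0\|_{L^8}=O(d)$. By Step 1, the energy errors $\Delta_H^p$ and $\Delta_H^q$ at a point $\zeta$ are $O((|\zeta|+\rho)^2)$, and their gradients are $O(|\zeta|+\rho)$. By (i), they agree at $Z_0$ except with probability $6e^{-A}$. Hölder's inequality yields
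$$\|\Delta_H^p(Z)-\Delta_H^q(Z_0)\|_{L^2}=O\big(d^{-9}+d^2e^{-A/4}\big)\le d^{-2}.$$
By (1), $\Delta_H^q(Z_0)$ is centered, with variance between $k\epsilon^6/16$ and $d\epsilon^6/15$. Since $d\epsilon^6\ge d^{-1/2}$, the stated energy error bounds follow.

**Step 7: bias.** The standard deviation of $y$ is at least $\sigma-1$ under $\tilde p$, and at most $\sqrt{\Lambda_0}$ under $p$. Hence $\mathcal W_2(p,\tilde p)\ge\sigma/2$. Also
$$\sqrt d\,b_{\rm cov}=\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_F\ge\frac{\tilde\Sigma_{11}}{\Sigma_{11}}-1\ge\frac{\sigma^2}{2\Lambda_0}.$$
Substituting $\sigma^2=\epsilon_0^8k^2/(4\cdot60^4A)$ completes the proof. ∎

### A.3. An entropy estimate for one step

In Appendices A.3–A.5 we rescale space so that $M=1$. This replaces $\epsilon^2$ by $M\epsilon^2$ and $C_P$ by $MC_P$. It leaves $b_{\rm cov}$ and the EEVPD unchanged. Put $h=\epsilon^2/2\le1/20$, so that $K=h^2d$. Let $P$ be the kernel of
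$$x'=x-h\nabla\mathcal L(x)+\epsilon\xi,\qquad\xi\sim\mathcal N(0,I).$$
Write
$$F(\nu)=\mathrm{KL}(\nu\|p),\quad W(\nu)=\mathcal W_2(\nu,p),\quad G(\nu)=\mathbb E_\nu|\nabla\mathcal L|^2,\quad D(\nu)=\mathbb E_\nu\operatorname{Tr}\nabla^2\mathcal L.$$
Integration by parts gives $J:=G(p)=D(p)\le d$. The Cramér–Rao inequality gives $\Sigma\succeq I$, hence $C_P\ge1$, and also $J\ge d/C_P$.

**Lemma A.1.** *For $0<t\le1/2$,*
$$|G(\nu)-J|\le td+3F(\nu)/t,\qquad|D(\nu)-G(\nu)|\le2td+2F(\nu)/t.$$

*Proof.* By (T2) and (3), $|\sqrt G-\sqrt J|\le\sqrt{2F}$. This gives the first bound, and also $G\le2d+4F$.

For $\tau=\pm t$, the map $x\mapsto x+\tau\nabla\mathcal L(x)$ is a diffeomorphism. The image of $\nu$ has nonnegative relative entropy with respect to $p$, so
$$0\le F+\mathbb E_\nu\big[\mathcal L(x+\tau\nabla\mathcal L)-\mathcal L(x)-\log\det(I+\tau\nabla^2\mathcal L)\big]\le F+\tau(G-D)+t^2(G/2+d).$$
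Here we used $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. Taking both signs gives the second bound. ∎

**Lemma A.2.** *Every $\mu$ satisfies*
$$W(\mu P)^2\le W(\mu)^2-\tfrac45h\,\big(F(\mu P)-65K\big).$$
*In particular, $F(\tilde p)\le65K$.*

*Proof.* Couple $X\sim\mu$ and $Y\sim p$ optimally, and put $\beta^2=\mathbb E|\nabla\mathcal L(X)-\nabla\mathcal L(Y)|^2$. Let $\nu_0$ be the law of $X-h\nabla\mathcal L(X)$, and let $\nu_s$ be its heat flow. Then $\nu_h=\mu P$. Expanding the square and using (3),
$$W(\nu_0)^2-W(\mu)^2\le2h(\mathbb E_p\mathcal L-\mathbb E_\mu\mathcal L)-h\beta^2+h^2G(\mu).$$
We have $\mathbb E_{\nu_0}\mathcal L\le\mathbb E_\mu\mathcal L-h(1-h/2)G(\mu)$ and $G(\mu)\ge J-2\beta\sqrt d$. Since $2h^2\beta\sqrt d-h\beta^2\le h^3d$, we get
$$W(\nu_0)^2-W(\mu)^2\le2h(\mathbb E_p\mathcal L-\mathbb E_{\nu_0}\mathcal L)-h^2J+2hK.$$
Write $F_s=F(\nu_s)$. Then $\operatorname{Ent}p-\operatorname{Ent}\nu_s=-F_s+\mathbb E_{\nu_s}\mathcal L-\mathbb E_p\mathcal L$, and $\frac d{ds}\mathbb E_{\nu_s}\mathcal L=D(\nu_s)$. Adding (T3) therefore gives
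$$W(\mu P)^2-W(\mu)^2\le-2\int_0^hF_s\,ds+2\int_0^h(h-s)\big(D(\nu_s)-J\big)\,ds+2hK.$$
Lemma A.1 with $t=10h$ gives $D(\nu_s)-J\le30hd+F_s/(2h)$. The right side is thus at most $-\int_0^hF_s\,ds+32hK$.

It remains to compare $F_s$ with $F_h$. Expanding $\mathbb E_{\nu_s}|\nabla\log\nu_s+\nabla\mathcal L|^2\ge0$ shows that the Fisher information of $\nu_s$ is at least $2D(\nu_s)-G(\nu_s)$. By de Bruijn's identity and Lemma A.1,
$$\frac{dF_s}{ds}\le G(\nu_s)-D(\nu_s)\le\frac{F_s+100K}{5h}.$$
Hence $F_s\ge e^{-1/5}(F_h+100K)-100K\ge\frac45F_h-20K$, and the claim follows. ∎

### A.4. Theorem 5.1: from entropy to Wasserstein distance

Under a Poincaré inequality, relative entropy controls $\mathcal W_1$ but not $\mathcal W_2$. To control the tails of $\tilde p$, we consider all its bounded reweightings at once. Let $\mathcal C_\ell$ be the set of probability measures $\mu\le e^\ell\tilde p$, and put
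$$\Omega(\ell)=\sup_{\mu\in\mathcal C_\ell}W(\mu).$$
Since $m>0$, the chain is a strict contraction and $\tilde p$ has a finite fourth moment. Cauchy–Schwarz gives $\Omega(\ell)\le C'e^{\ell/4}$ for some finite $C'$, which may depend on $p$ and $h$.

**Step 1: a transport inequality.** We claim that every $\mu\in\mathcal C_\ell$ satisfies
$$W(\mu)\le100\sqrt{C_P}\,(F(\mu)+2)+\Omega(\ell+5)/10.\tag{5}$$
Take a $\mathcal W_1$-optimal coupling of $\mu$ and $p$. By Markov's inequality, the two points are within $100\,\mathcal W_1(\mu,p)$ outside an event of probability at most $1/100$. Enlarge this event to have probability exactly $1/100$. Conditionally on it, the marginals are some $\mu'\in\mathcal C_{\ell+5}$ and $p'\le100p$. Recoupling these optimally gives
$$W(\mu)\le100\,\mathcal W_1(\mu,p)+\tfrac1{10}\big(W(\mu')+W(p')\big).$$
Now (T4) gives (5).

**Step 2: large distances decrease at a fixed speed.** Put
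$$\theta=\Omega(\ell+5)/5+200\sqrt{C_P}\,(65K+2),\qquad\gamma=1/(1000\sqrt{C_P}).$$
Let $\mu\in\mathcal C_\ell$, so that also $\mu P\in\mathcal C_\ell$. If $W(\mu P)\ge\theta$, then (5) gives $F(\mu P)-65K\ge W(\mu P)/(200\sqrt{C_P})$. Lemma A.2 then gives $W(\mu)^2\ge W(\mu P)^2+4\gamma h\,W(\mu P)$. Since $\gamma h\le\theta$,
$$W(\mu P)\ge\theta\quad\Longrightarrow\quad W(\mu P)\le W(\mu)-\gamma h.\tag{6}$$

**Step 3: moving against this drift costs entropy.** Fix $\mu_0=f_0\tilde p\in\mathcal C_\ell$. Put $f_j=P^jf_0$ and $\mu_j=f_j\tilde p\in\mathcal C_\ell$. The kernel $P(x,dx')f_{j-1}(x')/f_j(x)$ maps $\mu_j$ to $\mu_{j-1}$. Its relative entropy with respect to $P(x,\cdot)$, averaged over $x\sim\mu_j$, is
$$e_j=\mathrm{KL}(\mu_{j-1}\|\tilde p)-\mathrm{KL}(\mu_j\|\tilde p).$$
Thus $e_j\ge0$ and $\sum_je_j\le\ell$. Applying (T5) for each $x$ gives $\mathcal W_2(\mu_{j-1},\mu_jP)\le2\sqrt{he_j}$, so
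$$W(\mu_{j-1})\le W(\mu_jP)+\gamma h/2+2e_j/\gamma.\tag{7}$$
As long as $W(\mu_jP)\ge\theta$, (6) and (7) give
$$W(\mu_{j-1})\le W(\mu_j)-\gamma h/2+2e_j/\gamma.$$
This cannot hold for all $j$, because $W(\mu_j)\le\Omega(\ell)$ and $\sum_je_j\le\ell$. Sum up to the first $j$ with $W(\mu_jP)<\theta$, and use (7) at that index. We obtain $W(\mu_0)\le\theta+\gamma h/2+2\ell/\gamma$. Therefore
$$\Omega(\ell)\le\Omega(\ell+5)/5+C\sqrt{C_P}\,(1+K+\ell).$$
Since $e^{5/4}<5$, the remainder vanishes when we iterate. Hence
$$W(\tilde p)=\Omega(0)\le C\sqrt{C_P}\,(1+K).\tag{8}$$

**Step 4: small $K$.** If $K<1$, apply (8) to the product of $N=\lfloor1/K\rfloor$ copies of $p$. This leaves $M$ and $C_P$ unchanged, and multiplies $K$ and $W(\tilde p)^2$ by $N$. Thus $W(\tilde p)^2\le4C^2C_P/N\le8C^2C_PK$. Together with (8), this proves the Wasserstein bound.

**Step 5: covariance.** Take an optimal coupling of $\tilde p$ and $p$, and multiply both variables by $\Sigma^{-1/2}$. Call the results $Y+R$ and $Y$. Then $\operatorname{Cov}Y=I$, and $\mathbb E|R|^2\le W(\tilde p)^2$ because $\Sigma\succeq I$. Bessel's inequality gives $\|\operatorname{Cov}(R,Y)\|_F^2\le\mathbb E|R|^2$. Hence
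$$\sqrt d\,b_{\rm cov}=\|\operatorname{Cov}(Y+R)-I\|_F\le2W(\tilde p)+W(\tilde p)^2\le CC_P\big(\sqrt K+K^2\big).\qquad∎$$

### A.5. Proposition 5.2: a lower bound on the EEVPD

After rescaling, $1\le C_P\le\Lambda^2$. Fix $\alpha=1/(100\Lambda^2)$. Constants in $O(\cdot)$ depend only on $\Lambda$, and $\epsilon$ is small in terms of $\Lambda$. We write $\|\cdot\|$ for the $L^2$ norm of a random vector.

Let $x\sim\tilde p$ and $x'=x-hg+\epsilon\xi$. Here $g,H$ are the gradient and Hessian of $\mathcal L$ at $x$, and $g',H'$ are those at $x'$. We will show that $\Delta_H$ is correlated with $V(x)\cdot\xi$ for a suitable vector field $V$.

Lemmas A.1 and A.2, with $t=h$, show that $G(\tilde p)$ and $D(\tilde p)$ both equal $J+O(hd)$. In particular, $\|g\|\le2\sqrt d$ and $\|g'-g\|\le\|x'-x\|\le2\epsilon\sqrt d$.

**Step 1: the noise given the endpoint.** Since $x'\sim\tilde p$, a change of variables shows that the mutual information of $\xi$ and $x'$ is
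$$\mathcal I=-\mathbb E\log\det(I-hH)\le hD(\tilde p)+h^2d.$$
It is also the mean relative entropy of the law of $\xi$ given $x'$ with respect to $\mathcal N(0,I)$. Hence $\|\mathbb E[\xi|x']\|^2\le2\mathcal I$. Gaussian integration by parts gives $\mathbb E\,\xi\cdot g'=\epsilon D(\tilde p)$, so
$$\|\mathbb E[\xi|x']-\epsilon g'\|^2\le2\mathcal I-2\epsilon^2D(\tilde p)+\epsilon^2G(\tilde p)=O(\epsilon^4d).\tag{9}$$
As $\mathbb E[\xi|x']=-\epsilon\nabla\log\tilde p(x')$, this also says that
$$\|\nabla\log\tilde p(x)+g\|=O(\epsilon\sqrt d).\tag{10}$$
For $Z\sim\mathcal N(0,I)$ and a fixed matrix $0\preceq Q\preceq I$, we have $\log\mathbb Ee^{-\epsilon Z\cdot QZ}\le-\epsilon\operatorname{Tr}Q+\epsilon^2d$. The Donsker–Varadhan inequality, conditionally on $x'$, yields
$$\mathbb E\,\xi\cdot H'\xi\ge D(\tilde p)-\epsilon d-\mathcal I/\epsilon\ge J-O(\epsilon d).\tag{11}$$

**Step 2: the test field.** Put $s=\Lambda/\alpha$ and write $p*\mathcal N(0,s^2I)=e^{-\mathcal L_s}$. Then $0\preceq\nabla^2\mathcal L_s\preceq s^{-2}I$, where the lower bound is Prékopa's theorem. Define
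$$V(x)=s^2\,\mathbb E_Z\nabla\mathcal L_s(x+sZ),\qquad U(x)=x-V(x).$$
The field $U$ is a gradient, and $\nabla U(x)=\mathbb E_ZQ(x+sZ)$ with $0\preceq Q=I-s^2\nabla^2\mathcal L_s\preceq I$.

For any matrix $N$ of operator norm at most one, Gaussian integration by parts gives
$$\Big|\sum_{i,l}N_{li}\,\partial_l\partial_iU(x)\Big|=s^{-1}\big|\mathbb E_Z[Q(x+sZ)N^TZ]\big|\le\alpha\sqrt d.\tag{12}$$
With $N=I$, this bounds the Laplacian of $U$, which equals $\nabla\operatorname{Tr}\nabla U$.

Convolution does not increase relative entropy. We may therefore apply Lemma A.1 with $t=h$ to the smoothed versions of $p$ and $\tilde p$, rescaled by $1/s$. By the Cramér–Rao inequality, the corresponding value of $J$ is at least $ds^2/(s^2+\Lambda^2)\ge(1-\alpha^2)d$. We get
$$\|V(x)\|=O(\sqrt d),\qquad\mathbb E\operatorname{Tr}\nabla U(x)\le\alpha^2d+O(hd).\tag{13}$$

**Step 3: the increment of $U$.** Put $R=U(x')-U(x)$. Co-coercivity and Gaussian integration by parts give
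$$\|R\|^2\le\mathbb E\,R\cdot(\epsilon\xi-hg)=\epsilon^2\,\mathbb E\operatorname{Tr}\nabla U(x')+O(\epsilon^3d).$$
Thus $\|R\|\le2\alpha\epsilon\sqrt d$, and $|\mathbb E\,R\cdot(g'-g)|\le8\alpha hd$.

We next bound $\mathbb E\,R\cdot g$. By (12) and the heat equation,
$$\big|\mathbb E[U(x')|x]-U(x-hg)\big|\le\alpha h\sqrt d.$$
Also $U(x)-U(x-hg)=h\int_0^1T_tg\,dt$, where $T_t(x)=\nabla U(x-thg)$. Integrate by parts against $\tilde p$, using (10) and then (12) with $N=I-thH$:
$$\mathbb E\,g\cdot T_tg=\mathbb E\operatorname{div}(T_tg)+O(\epsilon d)\le\mathbb E\operatorname{Tr}T_t+\alpha\sqrt d\,\|g\|+O(\epsilon d).$$
By (12) and (13), $\mathbb E\operatorname{Tr}T_t\le\alpha^2d+O(hd)$. Together these estimates give $\mathbb E\,R\cdot g\ge-5\alpha hd-O(\epsilon^3d)$, and so
$$\mathbb E\,R\cdot g'\ge-13\alpha hd-O(\epsilon^3d).\tag{14}$$

**Step 4: the correlation.** As a function of $x$ and $x'$,
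$$\Delta_H=\mathcal L(x')-\mathcal L(x)-\tfrac12(x'-x)\cdot(g+g')+\tfrac h4\big(|g'|^2-|g|^2\big).$$
With $\bar\xi=\xi-\epsilon g'$, differentiation gives
$$2\nabla_{x'}\Delta_H=(g'-g)-\epsilon H'\bar\xi+hH'(g-g').$$
We pair each term with $V=V(x)$. Put $V'=V(x')$, so that $V'-V=\epsilon\xi-hg-R$.

For the first term, stationarity gives $\mathbb E\,V\cdot g=\mathbb E\,V'\cdot g'$. Hence, by (14),
$$\mathbb E\,V\cdot(g'-g)=-\epsilon^2D(\tilde p)+h\,\mathbb E\,g\cdot g'+\mathbb E\,R\cdot g'\ge-hJ-13\alpha hd-O(\epsilon^3d).$$
For the second term, conditioning on $x'$ and using (9) and (13) gives $\epsilon\,\mathbb E\,V'\cdot H'\bar\xi=O(\epsilon^3d)$. Hence, by (11) and the bound on $\|R\|$,
$$-\epsilon\,\mathbb E\,V\cdot H'\bar\xi=\epsilon\,\mathbb E\,(V'-V)\cdot H'\bar\xi+O(\epsilon^3d)\ge2hJ-8\alpha hd-O(\epsilon^3d).$$
The third term contributes $O(\epsilon^3d)$.

Since $J\ge d/\Lambda^2$, the sum is at least $hd/(2\Lambda^2)$ for small $\epsilon$. Gaussian integration by parts now gives
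$$\operatorname{Cov}(\Delta_H,V\cdot\xi)=\epsilon\,\mathbb E\,V\cdot\nabla_{x'}\Delta_H\ge\frac{\epsilon^3d}{8\Lambda^2}.$$
Finally, $\operatorname{Var}(V\cdot\xi)=\|V\|^2=O(d)$. Cauchy–Schwarz yields $\operatorname{Var}\Delta_H\ge c\,\epsilon^6d$. ∎

### A.6. Theorem 5.3: the worst-case bias

If $\mathrm{EEVPD}\le v$, Proposition 5.2 gives $K\le Cv^{2/3}d$. The constant $\epsilon_*$ was chosen so that $\epsilon_*^2\Lambda\le1/10$, so Theorem 5.1 gives both upper bounds.

For the lower bounds, take $\epsilon=v^{1/6}$. By (1), the standard Gaussian has
$$\mathrm{EEVPD}\le v,\qquad b_{\rm cov}\ge v^{1/3}/4,\qquad\mathcal W_2^2/d\ge v^{2/3}/64.$$
This gives the first term in each bound.

Let $C_1$ be a large absolute constant. If $v^{2/3}d\le C_1\log d$, each second term is at most a constant times the first, and we are done. Otherwise Theorem 4.1(ii) applies with $\epsilon_0=L=\epsilon$ and $A=C\log d$. It gives a target in $\mathcal P_d(\Lambda)$ with
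$$\mathrm{EEVPD}\le v,\qquad b_{\rm cov}\ge c\,\frac{v^{4/3}d^{3/2}}{\log d},\qquad\frac{\mathcal W_2^2}{d}\ge c\,\frac{v^{4/3}d}{\log d}.$$
Taking the worse of the two targets proves the lower bounds. ∎
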